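\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GNN}{\mathcal{G}_{NN}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\TV}{\mathrm{TV}}

\title{Statistical Guarantees of Convolutional GANs:\\ Minimax Rates from a Single Sample at Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much data a convolutional generative adversarial network (GAN) needs. In practice such models can be trained on one image, whereas the known guarantees for group-invariant GANs require exponentially many samples in the dimension of the data. We consider all generators that apply one local rule to independent noise on a finite group $\Sigma$ and output quantized pixels. Only the size of the receptive field and the number of pixel values are bounded. The width, depth, weights and noise source are arbitrary. We prove that a GAN with suitable invariant discriminators learns the law of the whole image from $n\ge1$ samples, with Wasserstein error $N^{-1/2+o(1)}$ per pixel, where $N=|\Sigma|n$. On $D$-dimensional grids the minimax risk is $N^{-1/2}\exp(\Theta((\log N)^{D/(D+1)}))$. The reason is that a convolutional generator of any size has only $N^{o(1)}$ statistically relevant parameters. We also show that discriminators that inspect patches of bounded size suffice exactly when the groups are uniformly amenable.
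\end{abstract}

\section{Introduction}

Generative adversarial networks \cite{goodfellow} usually need large training sets, and building the symmetry of the data into the model is one way to reduce this need \cite{dey,birrell}. The most common symmetry is translation, and the usual way to impose it is convolution. Its effect can be extreme: convolutional GANs learn textures and natural scenes from a \emph{single} image \cite{jetchev,singan}.

Chen, Katsoulakis, Rey-Bellet and Zhu \cite{source} gave the first statistical guarantees for group-invariant GANs. For a finite group $\Sigma$ and $n$ samples of intrinsic dimension $d$, their Wasserstein error is essentially $(|\Sigma|n)^{-1/d}$, so that one sample is worth $|\Sigma|$ independent ones. For a texture, however, $|\Sigma|$ is the number of pixels and $d$ is proportional to it. The gain $|\Sigma|^{-1/d}$ then tends to one, and the bound is informative only for exponentially large $n$. They leave open the statistical theory of GANs built from equivariant convolutional networks, and the role played by the dimension of the noise.

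In this paper we show that for convolutional generators the effective sample size is indeed $N=|\Sigma|n$, even for $n=1$, and that no dimension appears in the exponent of $N$. Let the target $\mu$ be produced by a convolutional generator with bounded receptive field and finitely many pixel values. Let $\mu_{g_n^*}$ be the distribution learned by the GAN \eqref{eq:gan}. For \emph{every} finite group we prove
\begin{equation}\label{eq:intro1}
\E\,\W(\mu_{g_n^*},\mu)\le(|\Sigma|n)^{-1/2+o(1)}.
\end{equation}
Here $\W$ compares laws of entire images, and the transport cost is the fraction of pixels changed. The bound is uniform over the width, depth, weights and noise source of both the target and the trained generator. No smoothness, mixing rate or Markov property is assumed. The exponent $1/2$ is that of estimating the bias of one coin.

For two-dimensional images we also identify the lower-order factor:
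\begin{equation}\label{eq:intro2}
\text{the minimax risk is }\ N^{-1/2}\exp\big(\Theta((\log N)^{2/3})\big).
\end{equation}
Both upper bounds rest on a structural fact. Up to a small error in total variation, all these generators lie in one polynomial family with $N^{o(1)}$ parameters. The precise statements are Theorem~\ref{thm:main} and Lemma~\ref{lem:entropy}. They concern data and not computation: we prove that suitable discriminators exist, but we do not bound their size or the training time.

Practical discriminators often inspect only small patches \cite{isola}. We show that this restriction is harmless for uniformly amenable groups, such as grids. For every other family of groups it can hide an almost complete mode collapse, although \eqref{eq:intro1} still holds with global discriminators.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:patch} treats patch discriminators, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Sections~\ref{sec:proofs} and~\ref{sec:patchproof}.

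\section{Related work}\label{sec:related}

The analysis of \cite{source} builds on the error decomposition of \cite{huang}. The gain from symmetry in estimating divergences is studied in \cite{chen,tahmasebi}, including continuous groups. Without additional smoothness, these Wasserstein rates have the dimension of the data, or of its quotient, in the exponent. Parametric rates are known when the discriminators are adapted to a small class of generators \cite{bai}, in the spirit of Yatracos \cite{yatracos}. We use that principle too. Those bounds grow with the number of weights, which is unbounded here.

Learning from one sample is classical in ergodic theory, where our metric is Ornstein's $\bar d$-distance and our targets are called block factors. Ornstein and Weiss \cite{ow90} proved that Bernoulli processes can be estimated consistently in $\bar d$ from one path. Their approach estimates the law of blocks of $O(\log N)$ symbols, and for our class it leads to logarithmic error bounds. Polynomial rates were obtained for one-dimensional processes under positivity and continuity assumptions on the conditional probabilities \cite{csiszar}. Other results assume a Markov structure, for texture synthesis \cite{levina}, Ising models \cite{dagan} or density estimation \cite{vandermeulen}. The output of a convolutional generator is generally not Markov, because its noise is hidden. Such generators are also used as data-efficient surrogates in physics \cite{jeffrey}. We know of no earlier polynomial rate for them that is independent of their size.

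Several of our tools are borrowed. Reducing hidden variables to finitely many values is familiar for fixed networks \cite{rosset}. The telescoping sum of empirical measures is inspired by multilevel Monte Carlo \cite{giles}. Large clusters are removed by inclusion--exclusion, as in tensor-network approximations of Gibbs states \cite{hastings,molnar}. Cheap cuts are found by region growing \cite{leighton}. We pass from parameters to covering numbers with Cauchy projections \cite{indyk} and Warren's theorem \cite{warren}. The counterexample in Section~\ref{sec:patch} is a finite, quantitative form of Bartholdi's construction of linear cellular automata \cite{bartholdi}; the underlying phenomenon was found for free groups by Ornstein and Weiss \cite{ow87}.

\section{Background and problem setup}\label{sec:setup}

\subsection{Probability metrics and group invariance}

Let $\Sigma$ be a finite group with identity $1$, and let $[q]$ be a set of $q\ge2$ pixel values. An \emph{image} is an element of $\CX=[q]^\Sigma$. The group acts by $(\sigma x)_u=x_{\sigma^{-1}u}$ and preserves the metric
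\[
\mathsf d(x,x')=|\{u:x_u\ne x'_u\}|/|\Sigma|.
\]
For a class $\D$ of functions on $\CX$, put $d_\D(\nu,\mu)=\sup_{f\in\D}\{\E_\nu f-\E_\mu f\}$. If $\D$ consists of all $1$-Lipschitz functions, Kantorovich duality identifies $d_\D$ with the transport distance $\W$ for the cost $\mathsf d$. We write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure, so that $\W(\nu,\mu)\le\TV(\nu,\mu)=\frac12\|\nu-\mu\|$.

The symmetrization $S_\Sigma[f](x)=|\Sigma|^{-1}\sum_\sigma f(\sigma x)$ does not increase Lipschitz constants, and it preserves expectations under invariant distributions. Hence $\W$ between two invariant distributions is attained by an invariant function \cite{birrell}.

\subsection{Network architecture for convolutional GANs}

Fix a nonempty \emph{window} $B\subset\Sigma$ with $|B|\le m$, where $m\ge2$.

\begin{definition}[Convolutional generators]
A generator consists of a probability space $(\CZ,\rho)$ and a measurable rule $g:\CZ^B\to[q]$. It maps a noise field $z\in\CZ^\Sigma$ to the image $G(z)$ with
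\[
G(z)_u=g\big((z_{ub})_{b\in B}\big),
\]
and it generates the $\Sigma$-invariant distribution $\mu_g=G_\sharp\rho^{\otimes\Sigma}$. The class of all generators, over all noise sources, is denoted by $\G$.
\end{definition}

This includes every group-convolutional network \cite{cohen} with i.i.d.\ input noise, total receptive field $B$ and quantized output, whatever its channels, layers and activations.

\begin{example}[Grids]\label{ex:grid}
$\Sigma=(\Z/L\Z)^D$ and $B=\{-r,\dots,r\}^D$ with $r\ge1$.
\end{example}

\begin{example}[Lamplighter groups]\label{ex:lamp}
$\Sigma=(\Z/2\Z)^L\rtimes\Z/L\Z$, and $B$ consists of the identity, the flip of one coordinate and the two unit shifts. Here $|B^R|\ge2^{\lfloor R/2\rfloor}$ for $R\le2L$, where $B^R$ is the set of products of $R$ elements of $B$.
\end{example}

Let $\widehat\mu_n$ be the empirical distribution of $n$ i.i.d.\ images from a target $\mu$, and put $N=|\Sigma|n$. An \emph{architecture} is any nonempty class $\GNN\subset\G$. Given discriminators $\D$, the GAN returns any $g_n^*\in\GNN$ with
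\begin{equation}\label{eq:gan}
d_\D(\mu_{g_n^*},\widehat\mu_n)\le\inf_{g\in\GNN}d_\D(\mu_g,\widehat\mu_n)+1/N.
\end{equation}
The objective involves $\mu_g$ itself, which corresponds to training with fresh noise.

\subsection{Notation}

The minimax risk is $\mathcal R_n=\inf_{\widehat\nu}\sup_{g\in\G}\E\,\W(\widehat\nu,\mu_g)$, where $\widehat\nu$ ranges over all estimators based on $n$ samples from $\mu_g$. Let $n_{\TV}$ be the least $n$ for which some estimator has $\sup_g\E\,\TV(\widehat\nu,\mu_g)\le1/10$. Let $\CN(\epsilon)$ be the least size of an $\epsilon$-cover of $\{\mu_g:g\in\G\}$ by its own elements in the norm $\|\cdot\|$.

To state general and sharper grid results together, we set
\[
\omega(t)=t/\log t\quad\text{for general groups},\qquad\omega(t)=t^{D/(D+1)}\quad\text{for grids}.
\]
Positive constants $C,c$, and those implicit in $\lesssim$ and $\simeq$, depend only on $(m,q)$ in the first case and on $(D,r,q)$ in the second.

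\section{Learning convolutional distributions}\label{sec:main}

As in \cite{source,huang}, we begin by splitting the error. The discriminators need only separate generators from one another, and need not approximate every Lipschitz function.

\begin{lemma}[Error decomposition]\label{lem:decomp}
Let $\D=-\D$ be a finite class of $1$-Lipschitz functions, and let $\widehat\mu_{g,n}$ be the empirical distribution of $n$ samples from $\mu_g$. For every distribution $\mu$ on $\CX$,
\begin{align*}
\E\,\W(\mu_{g_n^*},\mu)\le{}&\underbrace{\sup_{g,g'\in\G}(\W-d_\D)(\mu_g,\mu_{g'})}_{\text{discriminator error }\Delta_1}
+3\underbrace{\inf_{g\in\GNN}\W(\mu_g,\mu)}_{\text{generator error }\Delta_2}\\
&+2\underbrace{\sup_{g\in\G}\E\,d_\D(\widehat\mu_{g,n},\mu_g)}_{\text{statistical error }\Delta_3}+\frac1N.
\end{align*}
\end{lemma}

The next lemma is the core of the paper.

\begin{lemma}[Effective number of parameters]\label{lem:entropy}
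Let $0<\epsilon\le1$ and $\Lambda=\log(32|\Sigma|/\epsilon)$. There are $K\le e^{C\omega(\Lambda)}$ and a polynomial map $\Phi:\R^K\to\R^\CX$ of degree at most $2|\Sigma|$ such that every $g\in\G$ satisfies $\|\mu_g-\Phi(\vartheta)\|\le\epsilon/3$ for some $\vartheta\in\R^K$. Moreover,
\[
\log\CN(\epsilon)\le e^{C\omega(\Lambda)}.
\]
\end{lemma}

\begin{lemma}[Discriminator and statistical errors]\label{lem:errors}
There is a class $\D=-\D$ of at most $2\CN(1/N)^2$ invariant $1$-Lipschitz functions with $\Delta_1\le2/N$. Any finite class $\D$ of $1$-Lipschitz functions has $\Delta_3\le m\sqrt{\log|\D|/(2N)}$.
\end{lemma}

\begin{lemma}[Lower bounds]\label{lem:lower}
Let $q\ge8$, $1\in H\subset B$, $R\ge1$ and $k=|H^R|\ge5$.

\noindent(1) If $(8|H|)^{2Rk}\le N$, then $\mathcal R_n\ge2^{k/2}/(100k\sqrt N)$.

\noindent(2) If $(8|H|)^{2Rk}\le|\Sigma|$, then $n_{\TV}>2^k/12800$.
\end{lemma}

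These lemmas combine into the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Sigma$ be any finite group, $n\ge1$ and $N=|\Sigma|n\ge16$.

\noindent(1) There is a finite class $\D$ of invariant $1$-Lipschitz discriminators, depending only on $\Sigma,B,q,n$, such that for every architecture $\GNN\subset\G$ and every target $\mu$,
\begin{equation}\label{eq:main}
\E\,\W(\mu_{g_n^*},\mu)\le3\inf_{g\in\GNN}\W(\mu_g,\mu)+\frac{e^{C\omega(\log N)}}{\sqrt N}.
\end{equation}

\noindent(2) Let $q\ge8$ and $N\ge C$. For grids with $n\le e^{|\Sigma|}$, and for lamplighter groups with $n\le|\Sigma|$,
\[
\frac{e^{c\,\omega(\log N)}}{\sqrt N}\le\mathcal R_n\le\frac{e^{C\omega(\log N)}}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Take $\D$ from Lemma~\ref{lem:errors}. For $\epsilon=1/N$ we have $\log N\le\Lambda\le4\log N$, so Lemma~\ref{lem:entropy} gives $\log|\D|\le e^{C\omega(\log N)}$. Lemmas~\ref{lem:decomp} and~\ref{lem:errors} now give (1). The choice $\GNN=\G$ gives the upper bound in (2).

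For the lower bound it suffices to apply Lemma~\ref{lem:lower}(1) with $k\gtrsim\omega(\log N)$. On a grid, take $H=\{-1,0,1\}^D$ and $R=\lfloor c(\log N)^{1/(D+1)}\rfloor$. Since $\log N\le2L^D$, a small $c$ ensures $2R+1\le L$, hence $k=(2R+1)^D$, and also $(8|H|)^{2Rk}\le N$.

On a lamplighter group, take $H=B$ and the largest $R$ with $2R|B^R|\log32\le\log N$. Then $R\le2L$, so $R\lesssim\log\log N$ by Example~\ref{ex:lamp}. Maximality and $|B^{R+1}|\le4|B^R|$ give $k\gtrsim\log N/\log\log N$.
\end{proof}

The same lemmas determine the number of images needed in total variation.

\begin{theorem}\label{thm:tv}
For $|\Sigma|\ge16$ we have $n_{\TV}\le e^{C\omega(\log|\Sigma|)}$. For grids and lamplighter groups with $q\ge8$ and $|\Sigma|\ge C$, we also have $n_{\TV}\ge e^{c\,\omega(\log|\Sigma|)}$.
\end{theorem}

\begin{proof}
Let $\mu_1,\dots,\mu_Q$ be a minimal $\frac1{50}$-cover. Let $\D$ consist of the indicators of the sets $\{x:\mu_i(x)>\mu_j(x)\}$ and their negatives. Then $\TV\le d_\D+\frac1{25}$ on pairs of generators. For a target $\mu_g$ and $\GNN=\G$, the triangle inequality and Hoeffding's maximal inequality give
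\[
\E\,\TV(\mu_{g_n^*},\mu_g)\le\tfrac1{25}+\tfrac1N+2\,\E\,d_\D(\widehat\mu_n,\mu_g)\le\tfrac1{25}+\tfrac1N+\sqrt{2\log(2Q^2)/n}.
\]
This is at most $1/10$ once $n\ge C\log(2Q)$, and Lemma~\ref{lem:entropy} bounds $Q$. For the lower bound, use Lemma~\ref{lem:lower}(2) with the choices of the previous proof and $|\Sigma|$ in place of $N$.
\end{proof}

The bound of \cite{source} is proved by letting the generator reproduce the symmetrized training set. That approach cannot succeed here.

\begin{proposition}\label{prop:aug}
Let $\upsilon$ be the uniform distribution on $\CX$, that is, white noise. Any $\nu$ supported on the $N$ translates of the training images satisfies
\[
\W(\nu,\upsilon)\ge1-\frac1q-\sqrt{\frac{\log N}{2|\Sigma|}}.
\]
\end{proposition}

\begin{proof}
For $X\sim\upsilon$ and fixed $x$, the variable $\mathsf d(X,x)$ has mean $1-1/q$ and is sub-Gaussian with variance proxy $1/(4|\Sigma|)$. The maximal inequality bounds $\E\min_{x\in\operatorname{supp}\nu}\mathsf d(X,x)$ from below by the stated amount.
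\end{proof}

\begin{remark}[Data efficiency]
By Proposition~\ref{prop:aug}, the fully augmented data approximate white noise only when $n$ is exponential in $|\Sigma|$. Theorem~\ref{thm:main} needs one large image. Since its statistical term does not depend on $\GNN$, adding channels or noise coordinates can only improve the bound.
\end{remark}

\begin{remark}[Quantization]
The exponent $1/2$ needs quantized pixels. If pixels take values in $[0,1]^3$, even the case $B=\{1\}$ contains the estimation of an arbitrary distribution on $[0,1]^3$ from $N$ points, whose minimax rate is $N^{-1/3}$ \cite{nilesweed}.
\end{remark}

\section{Discriminators with local structure}\label{sec:patch}

In this section $H=H^{-1}$ is a generating set of $\Sigma$ containing $1$, and $B=H^r$. A \emph{patch discriminator of size $k$} is a function
\[
f(x)=\frac1{|\Sigma|}\sum_{u\in\Sigma}\psi\big((x_{ut})_{t\in F}\big),\qquad F\subset\Sigma,\quad|F|\le k,
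\]
with $\psi$ arbitrary. Its power is governed by the isoperimetric profile
\[
\phi(k)=\min_{1\le|F|\le k}|FH\setminus F|/|F|.
\]

\begin{theorem}\label{thm:patch}
(1) For all $g,g'\in\G$ there is a $1$-Lipschitz patch discriminator $f$ of size $k$ with
\[
\W(\mu_g,\mu_{g'})\le\E_{\mu_g}f-\E_{\mu_{g'}}f+2r|B|\phi(k).
\]
Consequently \eqref{eq:main} holds for a class of patch discriminators of size $k$, with $2r|B|\phi(k)$ added to its right-hand side.

\noindent(2) Let $\epsilon>0$ and $\phi(k)\ge\phi_0>0$. For some $r$ and $q$ bounded in terms of $\epsilon,\phi_0,|H|$, there is a generator $g$ such that any set of at most $k/|H|^r$ pixels is i.i.d.\ uniform under $\mu_g$, while $\W(\mu_g,\upsilon)\ge1-\epsilon$.
\end{theorem}

In case (2), the generator $g$ and the white noise generator have the same training loss, on any data, against all patch discriminators of size $k/|H|^r$. For expander Cayley graphs this size is a constant fraction of the image.

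Call a family of pairs $(\Sigma,H)$ with bounded $|H|$ \emph{uniformly amenable} if $\phi(k)\to0$ as $k\to\infty$, uniformly over the family. Grids of fixed dimension have $\phi(k)\lesssim k^{-1/D}$.

\begin{corollary}
Such a family is uniformly amenable if and only if the following holds. For all $r,q$ and $\epsilon>0$ there is $k$ such that, on every member, any two generators that give equal expectations to all patch discriminators of size $k$ satisfy $\W(\mu_g,\mu_{g'})\le\epsilon$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:patch}(1) gives one direction. For the other, note that $\phi$ is nonincreasing. If the family is not uniformly amenable, there is thus $\phi_0>0$ such that for every $k$ some member has $\phi(k)\ge\phi_0$. Apply Theorem~\ref{thm:patch}(2) with $\epsilon=1/4$, and use that $\G$ increases with $r$ and $q$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

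We have shown that locality and weight sharing alone make a generator with quantized output learnable at a nearly parametric rate in $|\Sigma|n$, however large the network is. On grids and lamplighter groups, the growth of the group sets the subpolynomial correction. Amenability decides whether the discriminators can be local as well.

Several questions remain. First, it is open whether an efficient algorithm attains the rate. Second, our constants grow quickly with the window and the number of pixel values, and the optimal dependence is unknown. Third, real-valued pixels call for different exponents. Finally, we do not know whether the patch error $k^{-1/D}$ on grids is optimal.

\section{Proofs of results related to Theorem~\ref{thm:main}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Fix $g\in\GNN$. The triangle inequality and \eqref{eq:gan} give
\[
\W(\mu_{g_n^*},\mu_g)\le\Delta_1+d_\D(\mu_{g_n^*},\mu_g)\le\Delta_1+2d_\D(\widehat\mu_n,\mu_g)+1/N.
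\]
Couple each training image optimally with a sample from $\mu_g$, independently over the images. The discriminators are $1$-Lipschitz, so $\E\,d_\D(\widehat\mu_n,\mu_g)\le\W(\mu,\mu_g)+\Delta_3$. Add $\W(\mu_g,\mu)$ and take the infimum over $g$. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

The plan is to describe the noise at each site at increasing levels of resolution. A high level has small amplitude, so any region can afford only a limited total level. One of many concentric spheres then carries little information, and cutting along such spheres leaves pieces with few possible boundary conditions.

Let $T=B^{-1}B$, and join distinct sites $u,v\in\Sigma$ when $u^{-1}v\in T$. Left translations are automorphisms of this graph, and every window $uB$ is a clique. Distances between sites refer to this graph, and $\partial A$ is the set of neighbors of $A$ outside $A$. A ball of radius $t$ has $V(t)=|T^t|\le m^{2t}$ sites.

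We use one counting fact twice. In a graph whose closed neighborhoods have at most $V$ vertices, a given vertex lies in at most $V^{2t}$ connected sets of size at most $t$. Indeed, each such set is traced by a lazy walk of length $2t$ around a spanning tree.

Fix an integer $R\ge1$, to be chosen in Step 5, and put $s=\lceil\Lambda/R\rceil$. Let $M$ be the least integer with
\begin{equation}\label{eq:M}
M^{1/6}>(q^{m/2}+2m^2)(s+2)^{m^2+1},\qquad4V(4R)^2M^{-1/(3m^4)}\le e^{-R}.
\end{equation}
Then $\log M\lesssim R+\log\Lambda$. None of these numbers depends on the generator $g$, which we now fix.

\medskip\noindent\textbf{Step 1: Sampling the noise.}
Draw $\zeta_1,\zeta_2,\dots$ independently from $\rho$. For $0\le j\le s$, let $\rho_j$ be the empirical distribution of the first $M^{j+1}$ points. Put $\rho_{s+1}=\rho$ and $\bar\rho=\sum_{j=0}^{s+1}\rho_j$.

The noise at site $1$ affects only the pixels in $B^{-1}$, and these depend only on the noise in $T$. Write their values as $Y_w(z_1)\in[q]^{B^{-1}}$, where $w\in\CZ^{T\setminus\{1\}}$ is the remaining noise. Define
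\[
\eta_j(w)=\|(Y_w)_\sharp(\rho_j-\rho)\|.
\]
We claim that the points $\zeta_i$ can be chosen so that
\begin{equation}\label{eq:eta}
\int\eta_j\,d\bar\rho^{\,\otimes(T\setminus\{1\})}\le M^{-(j+1)/3}\qquad(0\le j\le s+1).
\end{equation}

The case $j=s+1$ is trivial. Otherwise, the measure in \eqref{eq:eta} is a sum of at most $(s+2)^{m^2}$ product measures. Under each of them, a coordinate of $w$ is either an independent draw from $\rho$ or a point $\zeta_i$ with a random index. Condition on these indices and on $w$. At most $m^2$ of the points defining $\rho_j$ are then fixed, and the others are still i.i.d. Replacing the fixed points by fresh draws changes $\rho_j$ by at most $2m^2M^{-(j+1)}$ in norm. An empirical distribution of $t$ i.i.d.\ points on at most $q^m$ symbols has expected $\ell^1$ error at most $\sqrt{q^m/t}$. Hence the left side of \eqref{eq:eta} has expectation at most
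\[
(s+2)^{m^2}(q^{m/2}+2m^2)M^{-(j+1)/2}.
\]
By Markov's inequality, a union bound over $j$ and \eqref{eq:M}, all inequalities \eqref{eq:eta} hold with positive probability. Fix such points.

\medskip\noindent\textbf{Step 2: High levels have small amplitude.}
Let $\pi_0=\rho_0$ and $\pi_j=\rho_j-\rho_{j-1}$ for $1\le j\le s+1$. Since $\sum_j\pi_j=\rho$,
\[
\mu_g=\sum_{\ell\in\{0,\dots,s+1\}^\Sigma}P_\ell,\qquad P_\ell=G_\sharp\bigotimes_{v}\pi_{\ell_v}.
\]
We call $\ell_v$ the \emph{level} of $v$. Let $U\subset\Sigma$ carry levels $\ell_v\ge1$ with sum $t$. Let $\nu_v=\pi_{\ell_v}$ on $U$ and $\nu_v\in\{\rho_0,\rho\}$ elsewhere. We claim that
\begin{equation}\label{eq:amp}
\Big\|G_\sharp\bigotimes_v\nu_v\Big\|\le\lambda^t,\qquad\lambda=2M^{-1/(3m^4)}.
\end{equation}

The set $vT$ meets $v'T$ for at most $m^4$ sites $v'$, including $v$. A greedy coloring therefore gives $I\subset U$ such that the sets $vT$, $v\in I$, are disjoint and $\sum_{v\in I}\ell_v\ge t/m^4$. Fix the noise outside $I$, and let $w_v$ be its restriction to $vT\setminus\{v\}$. The sites of $I$ affect disjoint sets of pixels. So the push-forward of $\bigotimes_{v\in I}\nu_v$ is a tensor product, and its norm is
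\[
\prod_{v\in I}\|(Y_{w_v})_\sharp\pi_{\ell_v}\|\le\prod_{v\in I}(\eta_{\ell_v}+\eta_{\ell_v-1})(w_v).
\]
Integrate this against $\bigotimes_{v\notin I}|\nu_v|$. The $w_v$ involve disjoint sets of variables, and on these we use $|\nu_u|\le\bar\rho$ and \eqref{eq:eta}. Every other site contributes mass at most $2$ if it is in $U$, and mass $1$ otherwise. The result is at most $2^{|U\setminus I|}\prod_{v\in I}2M^{-\ell_v/3}$. This proves \eqref{eq:amp}, because $|U|\le t$.

\medskip\noindent\textbf{Step 3: Removing heavy clusters.}
A \emph{cluster} is a nonempty set of sites, connected by steps of length at most $4R$, together with a positive level at each of its sites. Its \emph{weight} is the sum of these levels, and it is \emph{heavy} if the weight exceeds $s$. The clusters \emph{of} a configuration $\ell$ are the maximal such subsets of $\{v:\ell_v\ge1\}$. Call $\ell$ \emph{admissible} if none of its clusters is heavy, and put $\widetilde\mu_g=\sum_{\ell\text{ admissible}}P_\ell$. By inclusion--exclusion,
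\[
\widetilde\mu_g-\mu_g=\sum_{\mathcal F\ne\emptyset}(-1)^{|\mathcal F|}\sum_{\ell\in E(\mathcal F)}P_\ell.
\]
Here $\mathcal F$ ranges over sets of heavy clusters, and $E(\mathcal F)$ consists of the configurations that have every member of $\mathcal F$ among their clusters.

If $E(\mathcal F)$ is nonempty, it is a product set. The levels are prescribed on $\bigcup\mathcal F$, vanish at all other sites within distance $4R$ of it, and are free elsewhere. Summing over a free level restores $\rho$. By \eqref{eq:amp}, the inner sum therefore has norm at most $\lambda^t$, where $t$ is the total weight of $\mathcal F$.

There are at most $|\Sigma|V(4R)^{2t}2^t$ clusters of weight $t$. By \eqref{eq:M}, the sum of $\lambda^{\text{weight}}$ over all heavy clusters is at most
\[
|\Sigma|\sum_{t>s}e^{-Rt}\le|\Sigma|e^{-Rs}\le\epsilon/32.
\]
Consequently
\begin{equation}\label{eq:trunc}
\|\widetilde\mu_g-\mu_g\|\le e^{\epsilon/32}-1\le\epsilon/3.
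\end{equation}

\medskip\noindent\textbf{Step 4: Cheap walls.}
For every admissible $\ell$ we construct a set $W\subset\Sigma$, depending only on $\ell$, such that $\ell_v+1\le h$ on $W$ and every connected component $A$ of $\Sigma\setminus W$ satisfies
\begin{equation}\label{eq:wall}
|A|\le a,\qquad\sum_{v\in A}\ell_v\le s,\qquad\sum_{v\in\partial A}(\ell_v+1)\le h.
\end{equation}

\emph{General groups:} $a=RV(R)$ and $h=\lceil s/R\rceil+RV(R)$. Call $v$ high if $\ell_v>s/R$. Consider a cluster of $\ell$ whose set $J$ of high sites is nonempty, so that $|J|\le R$. Every site of positive level within distance $R$ of $J$ belongs to this cluster. Hence for some $t\in\{1,\dots,R\}$, the sites at distance exactly $t$ from $J$ have total level at most $s/R$. There are at most $RV(R)$ of them. Let $O_J$ be the set of sites at distance less than $t$ from $J$, and let $W$ be the complement of the union of the sets $O_J$.

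Then $W$ contains no high site. Different sets $O_J$ are disjoint and nonadjacent, since distinct clusters are more than $4R$ apart. Each $A$ is thus a component of one $O_J$, and $\partial A$ lies in the chosen sphere around $J$. This gives \eqref{eq:wall}.

\emph{Grids, with $R\ge2$:} $a=V(2R)$ and $h=\lceil15^D(s+V(2R))/R\rceil$. Choose a maximal set of centers at mutual distances greater than $R$. A ball of radius $2R$ meets at most one cluster, so its total level is at most $s$. Around each center we can therefore choose a sphere, of radius in $\{R+1,\dots,2R\}$, on which $\ell_v+1$ sums to at most $(s+V(2R))/R$. Let $W$ be the union of these spheres.

A component $A$ contains a site within distance $R$ of some center $o$, and it cannot cross the sphere of $o$. So $A\cup\partial A$ lies within distance $2R$ of $o$. The spheres that meet $\partial A$ have centers within distance $4R$ of $o$. Balls of radius $\lfloor R/2\rfloor$ around the centers are disjoint, and $V(t)=\min(4rt+1,L)^D$. Hence there are at most $V(5R)/V(\lfloor R/2\rfloor)\le15^D$ such spheres, which gives \eqref{eq:wall}.

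\medskip\noindent\textbf{Step 5: The parameters.}
For $j\le s$ we can write $\pi_j=\sum_{i\le M^{j+1}}c_j(i)\delta_{\zeta_i}$, with coefficients $c_j(i)$ that depend only on $M$. An admissible $\ell$ has all its levels at most $s$. A window is a clique, so it either lies in $W$, or meets exactly one component $A$ and lies in $A\cup\partial A$. Expanding the noise on $W$ gives
\begin{equation}\label{eq:poly}
P_\ell(x)=\sum_{(i_v)_{v\in W}}\ \prod_{v\in W}c_{\ell_v}(i_v)\prod_{u:\,uB\subset W}\mathbf 1\big[g((\zeta_{i_{ub}})_{b\in B})=x_u\big]\prod_A\vartheta(A,\ell|_A,i|_{\partial A},x|_{AB^{-1}}),
\end{equation}
where $i_v\le M^{\ell_v+1}$ and, with $z_v=\zeta_{i_v}$ on $\partial A$,
\[
\vartheta(A,\ell|_A,i|_{\partial A},x|_{AB^{-1}})=\int\prod_{u\in AB^{-1}}\mathbf 1[G(z)_u=x_u]\prod_{v\in A}\pi_{\ell_v}(dz_v).
\]
Regard the indicators in \eqref{eq:poly} and the numbers $\vartheta(\cdots)$ as parameters. They contain all the dependence on $g$. Summing \eqref{eq:poly} over admissible $\ell$ expresses $\widetilde\mu_g$ as a fixed polynomial map $\Phi$ of the parameters, of degree at most $2|\Sigma|$.

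The same rule is used at every site. So there are at most $qM^{mh}$ distinct indicators, and $\vartheta$ is unchanged when all its arguments are translated together. We may thus assume $1\in A$. By \eqref{eq:wall} there are then at most $m^{4a}$ sets $A$, at most $2^{a+s}$ level patterns on $A$, and at most $q^{ma}$ pixel patterns. There are at most $2^h$ level patterns on $\partial A$, and each allows at most $M^h$ index vectors. The number $K$ of parameters therefore satisfies
\[
\log K\lesssim a+s+h\log M.
\]

For general groups take $R=\lceil\log\Lambda/(8\log m)\rceil$. Then $V(R)\le m^2\Lambda^{1/4}$ and $\log M\lesssim R\simeq\log\Lambda$, so
\[
\log K\lesssim s+R^2V(R)\lesssim\Lambda/\log\Lambda.
\]
For grids take $R=\lceil\Lambda^{1/(D+1)}\rceil\ge2$. Then $a+s\lesssim R^D$, $h\lesssim R^{D-1}$ and $\log M\lesssim R$, so $\log K\lesssim\Lambda^{D/(D+1)}$. With \eqref{eq:trunc}, this proves the first assertion.

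\medskip\noindent\textbf{Step 6: From parameters to covering numbers.}
The coefficients of $\Phi$ may be huge, so we do not round the parameters. We use Warren's theorem \cite{warren} instead: $t\ge K$ real polynomials of degree at most $d$ in $K$ variables realize at most $(4edt/K)^K$ sign vectors in $\{\pm1\}^t$.

Take a maximal $\epsilon$-separated subset of $\{\mu_g:g\in\G\}$, of size $Q\ge\CN(\epsilon)$. By \eqref{eq:trunc}, the image of $\Phi$ contains $Q$ points of norm at most $2$ at mutual distances at least $\epsilon/3$. Consider the random affine function
\[
P\mapsto\langle\gamma,P\rangle-\beta,
\]
where $(\gamma_x)_{x\in\CX}$ are independent standard Cauchy variables and $\beta$ is independent and uniform on $[-12,12]$. The variable $\langle\gamma,P\rangle$ is Cauchy with scale $\|P\|$.

For two of our points $P,P'$, we have $|\langle\gamma,P-P'\rangle|\ge\epsilon/3$ with probability at least $1/2$. Each of $\langle\gamma,P\rangle$ and $\langle\gamma,P'\rangle$ leaves $[-12,12]$ with probability less than $1/8$. The affine function thus takes opposite signs at $P$ and $P'$ with probability at least $\frac14\cdot\frac{\epsilon}{72}=\epsilon/288$.

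By a union bound over pairs, some $t=K+\lceil576\epsilon^{-1}\log Q\rceil$ such functions give the $Q$ points distinct sign vectors. Compose them with $\Phi$ and apply Warren's theorem. With $y=K^{-1}\log Q$, we obtain
\[
e^y\le8e|\Sigma|(2+576y/\epsilon).
\]
Since $1+y\le2e^{y/2}$, this gives $y\lesssim\Lambda$. Hence $\log\CN(\epsilon)\lesssim K\Lambda$, which proves the second assertion after enlarging $C$. \qed

\subsection{Bounds for $\Delta_1$ and $\Delta_3$}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
Take a minimal $(1/N)$-cover. For each ordered pair of its members choose an invariant $1$-Lipschitz function that attains $\W$. Let $\D$ consist of these functions and their negatives. Then $d_\D=\W$ on the cover. Moving both arguments to the cover changes each of $\W$ and $d_\D$ by at most $1/N$, so $\Delta_1\le2/N$.

Next let $f$ be $1$-Lipschitz. Its average over $n$ generated images is a function of $N$ independent noise variables. Changing one of them changes at most $m$ pixels of one image, and so changes the average by at most $m/N$. By the bounded differences inequality \cite{mcdiarmid}, the average is sub-Gaussian with variance proxy $m^2/(4N)$. The maximal inequality gives the bound on $\Delta_3$.
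\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

We hide an arbitrary function of $k$ bits in a small perturbation of white noise. Use eight pixel values $x_v=(a_v,y_v,c_v)\in\{0,1\}\times\{\pm1\}^2$, and in this proof let $\upsilon$ be uniform on the images with these values. Let $F=H^R$. For $\theta:\{0,1\}^F\to\{\pm1\}$ define
\[
\chi_{\theta,u}(x)=c_u\,\theta\big((a_{ut})_{t\in F}\big)\prod_{t\in F}y_{ut}.
\]
Fix a spanning tree of $F$ with root $1$ and depth at most $R$, in which every child of $t$ has the form $th$ with $h\in H$. Let $F_t$ consist of $t$ and its descendants. Since $\sum_t|F_t|\le(R+1)k$ and $k\le|H|^R$,
\[
p:=k^{-k}\,2^{-\sum_t|F_t|}\ge(4|H|)^{-Rk}.
\]

\medskip\noindent\textbf{Step 1: The generators.}
We claim that for $0<\kappa\le p$ there is a generator whose law $\mu_\theta$ has density
\begin{equation}\label{eq:density}
\frac{d\mu_\theta}{d\upsilon}=\sum_U\kappa^{|U|}\prod_{u\in U}\chi_{\theta,u},
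\end{equation}
where $U$ ranges over the subsets of $\Sigma$ whose translates $uF$, $u\in U$, are disjoint.

The noise at $v$ has the following independent parts: uniform values $a_v,c_v$, which are output directly; a uniform \emph{role} $\tau_v\in F$; a uniform \emph{word} $w_v\in\{0,1\}^F$; uniform signs $\sigma_v,\sigma'_v$; and a sign $\xi_v$ of mean $\kappa/p$. A site $v$ of role $t$ is \emph{consistent} if $w_v(t)=a_v$ and, for each child $th$ of $t$, the site $vh$ has role $th$ and $w_{vh}=w_v$ on $F_{th}$. With products taken over these children, set
\[
y_v=\begin{cases}
\sigma'_v&\text{if $v$ is not consistent},\\
\sigma_v\prod_h\sigma_{vh}&\text{if $v$ is consistent and }\tau_v\ne1,\\
\xi_vc_v\theta(w_v)\prod_h\sigma_{vh}&\text{if $v$ is consistent and }\tau_v=1.
\end{cases}
\]
This rule reads only the noise in $vH$.

Call $u$ \emph{complete} if every site $ut$, $t\in F$, has role $t$ and is consistent. By induction from the leaves, this means that $\tau_{ut}=t$ and $w_{ut}(t')=a_{ut'}$ for all $t\in F$ and $t'\in F_t$. Given $(a,c)$, this event has probability $p$. Such events are independent for disjoint translates of $F$. For distinct $u$ with overlapping translates they are mutually exclusive, because the roles conflict.

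Now condition on $(a,c)$, the roles and the words, and group the consistent sites $v$ by the label $u=v\tau_v^{-1}$. Different groups use disjoint sets of signs. Within a group, consider the $k$ products of $\sigma$'s attached to the vertices of the tree. The $k-1$ products at non-root vertices are a triangular, hence bijective, function of the $k-1$ signs, and the product at the root equals their product. So any $k-1$ of the $k$ products are independent and uniform.

If $u$ is not complete, the outputs $y$ of its group are therefore uniform. If $u$ is complete, they are uniform subject to $\chi_{\theta,u}=\xi_u$. The conditional density of $y$ is thus $\prod_{u\text{ complete}}(1+\frac\kappa p\chi_{\theta,u})$. Expanding the product and averaging over roles and words gives \eqref{eq:density}.

\medskip\noindent\textbf{Step 2: Information and separation.}
The term indexed by $U$ in \eqref{eq:density} is $\prod_{u\in U}c_u$ times a function of $(a,y)$. Different terms are therefore orthogonal under $\upsilon$, and
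\[
\mathrm{KL}(\mu_\theta\|\upsilon)\le\log\E_\upsilon\Big(\frac{d\mu_\theta}{d\upsilon}\Big)^2\le\log(1+\kappa^2)^{|\Sigma|}\le\kappa^2|\Sigma|.
\]
Let $\langle\theta,\theta'\rangle$ be the average of $\theta\theta'$. The same orthogonality gives $\E_{\mu_{\theta'}}\chi_{\theta,u}=\kappa\langle\theta,\theta'\rangle$. For $u\ne u'$, it shows that $\E_{\mu_{\theta'}}[\chi_{\theta,u}\chi_{\theta,u'}]$ is either $\kappa^2\langle\theta,\theta'\rangle^2$ or zero. Under $\mu_{\theta'}$, the $2k$-Lipschitz function $f_\theta=|\Sigma|^{-1}\sum_u\chi_{\theta,u}$ thus has mean $\kappa\langle\theta,\theta'\rangle$ and variance at most $1/|\Sigma|$.

By Hoeffding's inequality and a greedy choice, there are $Q\ge\exp(2^k/8)$ functions $\theta$ with pairwise $\langle\theta,\theta'\rangle\le1/2$. For two of them the means of $f_\theta$ differ by at least $\kappa/2$. Duality and Chebyshev's inequality give
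\[
\W(\mu_\theta,\mu_{\theta'})\ge\frac\kappa{4k},\qquad\TV(\mu_\theta,\mu_{\theta'})\ge1-\frac{32}{\kappa^2|\Sigma|}.
\]

\medskip\noindent\textbf{Step 3: Fano's inequality.}
Any procedure that identifies a uniformly chosen member of this family from $n$ samples errs with probability at least $1-(\kappa^2N+\log2)/\log Q$. This is at least $1/2$ when $\kappa^2N\le2^k/32$. In that case every estimator has worst-case risk at least a quarter of the separation.

For (1), take $\kappa^2=2^k/(32N)$, which gives $\mathcal R_n\ge\kappa/(16k)$. For (2), take $\kappa^2=400/|\Sigma|$. Then for $n\le2^k/12800$ the total variation risk is at least $0.92/4>1/10$. In both cases the hypothesis of the lemma gives $\kappa\le(4|H|)^{-Rk}\le p$. \qed

\section{Proof of Theorem~\ref{thm:patch}}\label{sec:patchproof}

\subsection{Part (1)}

Let $F$ attain $\phi(k)$. Order $\Sigma$ uniformly at random, and let $\tau(v)$ be the first $u$ with $v\in uF$, as in min-wise sampling \cite{broder}. Each $h\in H$ has $|F\triangle Fh|\le2\phi(k)|F|$. So for $b\in B=H^r$,
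\[
\Pr[\tau(v)\ne\tau(vb)]\le|F\triangle Fb^{-1}|/|F|\le2r\phi(k).
\]
Let $A_u=\{v:\tau(vb)=u\text{ for all }b\in B\}$, which is a subset of $uF$. The expected fraction of sites outside $\bigcup_uA_u$ is at most $2r|B|\phi(k)$. The sets $A_uB$ are disjoint, so the restrictions $x|_{A_u}$ are independent under every generator.

Let $\psi_u$ be an optimal Kantorovich potential between the marginals of $\mu_g$ and $\mu_{g'}$ on $A_u$, for the unnormalized Hamming distance. Couple these marginals optimally and independently, and extend the coupling to the other pixels. This gives
\[
|\Sigma|\,\W(\mu_g,\mu_{g'})\le\sum_u\big(\E_{\mu_g}\psi_u-\E_{\mu_{g'}}\psi_u\big)+\Big|\Sigma\setminus\bigcup_uA_u\Big|.
\]
Let $f_0$ be the average of $|\Sigma|^{-1}\sum_u\psi_u$ over the ordering. It is $1$-Lipschitz, and it is a sum over $u$ of functions of $x|_{uF}$. Hence $f=S_\Sigma[f_0]$ is the required patch discriminator. Using these functions in the proof of Lemma~\ref{lem:errors} gives $\Delta_1\le2/N+2r|B|\phi(k)$ with the same bound on $|\D|$.

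\subsection{Part (2)}

If $|F|\le k/|H|^r$, then applying $\phi(k)\ge\phi_0$ successively to $F,FH,\dots,FH^{r-1}$ gives $|FB|\ge(1+\phi_0)^r|F|$. Put
\[
J=\lceil r\log_2|H|\rceil,\qquad w=\Big\lfloor\frac{(1+\phi_0)^r}{6(J+1)}\Big\rfloor,
\]
and take the least $r$ with $w\ge\max(4,4/\epsilon)$.

The set $Y$ of \emph{channels} consists of the pairs $y=(j,\varphi)$ with $0\le j\le J$ and $\varphi:B\to\{0,1\}^J$. Call $(b,y)$ \emph{open} if $\varphi(b)$ starts with $j$ zeros. Let $I\subset B$ be nonempty and take $j=\lceil\log_2|I|\rceil$. A uniform $\varphi$ makes exactly one $b\in I$ open with probability
\[
|I|2^{-j}(1-2^{-j})^{|I|-1}\ge1/(2e).
\]
Hence at least $|Y|/(6(J+1))$ channels have exactly one open offset in $I$.

Let $p$ be the least prime with $p\ge\max(|B||Y|,w)$, and choose distinct elements $\alpha_{b,y}\in\mathbb F_p$. Put $t=w|Y|$ and $q=p^t$. Let the noise $z_v$ be uniform on $\mathbb F_p^Y$, and define
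\[
x_u=\sum_{(b,y)\text{ open}}z_{ub,y}\,(1,\alpha_{b,y},\dots,\alpha_{b,y}^{t-1})\in\mathbb F_p^t.
\]

Let $1\le|F|\le k/|H|^r$. For each $v\in FB$, apply the count above to $I=\{b\in B:vb^{-1}\in F\}$. In total, at least $|FB||Y|/(6(J+1))\ge t|F|$ noise coordinates are read by exactly one pixel of $F$. Some $u\in F$ is therefore the only reader in $F$ of $t$ coordinates. Their Vandermonde vectors form a basis, so $x_u$ is uniform and independent of the other pixels of $F$. By induction on $|F|$, the pixels of $F$ are i.i.d.\ uniform.

Finally, $\mu_g$ is supported on at most $p^{|Y||\Sigma|}=q^{|\Sigma|/w}$ images. A white noise image agrees with a given image on at least $2|\Sigma|/w$ pixels with probability at most $2^{|\Sigma|}q^{-2|\Sigma|/w}$. It is thus within distance $1-2/w$ of the support with probability at most $(2p^{-|Y|})^{|\Sigma|}\le2/w$. Therefore $\W(\mu_g,\upsilon)\ge(1-2/w)^2\ge1-\epsilon$. \qed

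\end{document}
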